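# The Optimal Screening Size for High-Dimensional Time Series Models with Unknown Measurement Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many variables must be kept in order to retain all relevant ones, when correlated regressors are observed with uncorrelated errors of unknown variances. Suppose that the nonzero standardized coefficients are at least $s^{-1/2}$ in size, and that the errors account for at most a fraction $\rho<1$ of the variance of any linear combination of the observed regressors. As $s\to\infty$, the minimax answer in high dimensions is

$$\exp\left\{(1+o(1))\,\frac{(\log s)^2}{8\operatorname{artanh}\sqrt{1-\rho}}\right\}.$$

This size is free of the number of regressors but exceeds every power of $s$. A modified orthogonal greedy algorithm attains it without replicates, instruments or conditions on marginal correlations. The lower bound holds at every sample size. We also find the optimal size when $\rho\to0$, and show that $\rho\asymp s^{-1/2}$ is the boundary for consistent model selection.

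**Keywords:** Measurement error, minimax screening size, OGA, partial identification, sure screening, time series.

## 1 Introduction

We study the regression model

$$y_t=\beta^Tx_t+\xi_t,\qquad w_t=x_t+\eta_t,\qquad t=1,\dots,n, \tag{1.1}$$

in which only $y_t\in\mathbb R$ and $w_t\in\mathbb R^p$ are observed, and $p$ may far exceed $n$. The process $(x_t,\eta_t,\xi_t)$ is covariance stationary with mean zero, and its three components are uncorrelated at each time $t$. The error covariance $D=E(\eta_t\eta_t^T)=\operatorname{diag}(d_1,\dots,d_p)$ is diagonal and unknown. With $\Sigma=E(w_tw_t^T)$, $\gamma=E(w_ty_t)$ and $\beta^\star=\Sigma^{-1}\gamma$, we have

$$(\Sigma-D)\beta=\gamma,\qquad\text{that is,}\qquad \beta=\beta^\star+\Sigma^{-1}D\beta. \tag{1.2}$$

The object of interest is $N=\{j:\beta_j\ne0\}$. A procedure has the sure screening property (Fan and Lv, 2008) if its output contains $N$ with probability tending to one. The difficulty is that regressing $y_t$ on $w_t$ estimates $\beta^\star$, which can vanish at relevant variables.

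Huang (2017) analyzes the orthogonal greedy algorithm (OGA) of Ing and Lai (2011) in model (1.1), without using $D$. The screening theorem there assumes that $\|\beta-\beta^\star\|_1$ is bounded and that every nonzero coefficient dominates a bound on the bias. The latter condition forces $\max_jd_j=O(1/\#N)$. The consistency theorem further requires the bias to vanish with $n$.

Other work also needs extra information or structure. Loh and Wainwright (2012), Datta and Zou (2017) and Belloni, Rosenbaum and Tsybakov (2017) require the error covariance or an estimate of it. So do the marginal screening of Nghiem et al. (2021) and the corrected forward screening of arXiv:2612.46830. Without such an estimate, Rosenbaum and Tsybakov (2010) assume small errors, and Chen and Caramanis (2013) assume uncorrelated regressors. Sørensen, Frigessi and Thoresen (2015) restrict the correlation between relevant and irrelevant regressors. Kaul et al. (2016) assume that the relevant variables have the largest marginal covariances with the response. In fixed dimension, Klepper and Leamer (1984) bound the coefficient vectors compatible with (1.2). To our knowledge, it has not been determined whether sure screening is possible for general correlated regressors with unknown errors of fixed size, or how many variables it needs.

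This paper answers both questions. Assume that $D\preceq\rho\Sigma$ and that, after standardization, $\beta_j^2\ge1/s$ on $N$. Define

$$\tau=\tau(\rho)=2\operatorname{artanh}\sqrt{1-\rho},\qquad \Phi=\Phi(s,\rho)=\prod_{k\ge0}\max\{1,se^{-2k\tau}\},\qquad \ell=1+\frac{\log s}{2\tau}. \tag{1.3}$$

We prove that a greedy algorithm retains $N$ with $\Phi(\log s)^{C\ell}$ variables, and that in high dimensions every procedure needs $\Phi(\log s)^{-C\ell}$ variables in the worst case. Both bounds equal $\Phi^{1+o(1)}$ as $s\to\infty$, and $\log\Phi=(\log s)^2/(4\tau)+O(\log s)$.

In particular, for bounded $s$, a bounded number of variables suffices at any noise level $\rho<1$, although $\beta$ need not be identified. For growing $s$ and fixed $\rho$, screening to fewer than $n$ variables breaks down at $\log s\sim\sqrt{4\tau\log n}$, long before $s$ reaches a power of $n$.

Several ingredients have precedents. Selecting variables because they predict other regressors is the idea of double selection (Belloni, Chernozhukov and Hansen, 2014). Jin, Zhang and Zhang (2014) screen along a sparse Gram graph. For error-free regression with known covariance, Kelner et al. (2023) repeatedly enlarge a set of coordinates until it accounts for all sparse near-dependencies. Our weights are a form of personalized PageRank (Page et al., 1999). Lemma 2 uses the Rademacher–Menshov argument. Lemma 3 uses exponential weights in the manner of Combes and Thomas (1973), and $e^{-\tau}$ is the decay rate of Demko, Moss and Smith (1984) for condition number $1/(1-\rho)$.

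Section 2 defines the algorithm, and Section 3 proves its sure screening property. Section 4 gives the matching lower bound and the consequences for model selection. Section 5 contains examples. Three lemmas are proved in the Appendix.

## 2 OGA and Propagated OGA

Let $G=n^{-1}\sum_tw_tw_t^T$ and $g=n^{-1}\sum_tw_ty_t$. For an index set $J$, let $\Omega(J)$ be the $p\times p$ matrix equal to $(G_{JJ})^{-1}$ on $J\times J$ and to zero elsewhere. Put

$$\hat\beta(J)=\Omega(J)g,\qquad r(J)=g-G\hat\beta(J),\qquad a_{ji}(J)=(G\Omega(J))_{ji}.$$

Thus $\hat\beta(J)$ is the least squares estimate, and $r_j(J)$ is the sample covariance of its residual with variable $j$. The number $a_{ji}(J)$ is the coefficient of variable $i$ when variable $j$ is regressed on the variables in $J$.

OGA adds the variable maximizing $r_j(J)^2/G_{jj}$, and so pursues only $\beta^\star$. To follow the second term of (1.2), we also reward variables that help to predict important variables already selected.

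**Propagated OGA (POGA).** Fix positive integers $M\le K$ and a lower bound $\delta$ for $\lambda_{\min}(\Sigma)$. Set $\kappa=1+\log_2K$ and $\alpha=\delta^2/(8\kappa^2)$, and start from $\hat J_0=\emptyset$. Given $\hat J_0\subset\dots\subset\hat J_m$, define

$$F^{(m)}_j=\max_{l\le m}\hat\beta_j(\hat J_l)^2,\qquad H^{(m)}_{ji}=\max_{l\le m}\Omega_{ji}(\hat J_l)^2,\qquad \pi^{(m)}=\sum_{k\ge0}\alpha^{k+1}(H^{(m)})^kF^{(m)}. \tag{2.1}$$

The weights $\pi_j^{(m)}$ vanish outside $\hat J_m$, are nondecreasing in $m$, and solve

$$\pi^{(m)}=\alpha\big(F^{(m)}+H^{(m)}\pi^{(m)}\big). \tag{2.2}$$

Obtain $\hat J_{m+1}$ by adding an index $j\notin\hat J_m$ that maximizes

$$Q_m(j)=r_j(\hat J_m)^2+\sum_{i\in\hat J_m}\pi_i^{(m)}a_{ji}(\hat J_m)^2. \tag{2.3}$$

Stop after $\min(K,p)$ steps.

**Trim.** Let $\hat S$ consist of the $\min(M,p)$ selected variables with the largest final weights.

The procedure takes $O(npK+pK^2+K^4)$ operations and does not use $D$. If an inverse or a series above fails to exist, set $\hat S=\emptyset$. This does not happen on the event in Theorem 1.

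## 3 Sure Screening Property

Fix $\delta,\rho_0\in(0,1)$. The positive constants $C,c,C_1,c_1,\dots$ depend only on $\delta$ and $\rho_0$, and unnumbered ones may change from line to line. The parameters $s\ge3$, $\rho\in(0,\rho_0]$, $p\ge2$, $K$ and $M$ may depend on $n$. We write $e_j$ for the coordinate vectors and $\|\cdot\|$ for the Euclidean or spectral norm.

**(C1)** $E(y_t^2)\le1$, $\max_j\Sigma_{jj}\le1$ and $\lambda_{\min}(\Sigma)\ge\delta$.

**(C2)** $D\preceq\rho\Sigma$.

**(C3)** $\beta_j^2\ge1/s$ for all $j\in N$.

**Remark 1.** Condition (C2) says that every linear combination of the observed regressors has reliability at least $1-\rho$. It does not require small errors. If (C1) holds and $E(x_tx_t^T)\succeq\delta I$, then $d_j\le1-\delta$ for all $j$, and (C2) holds with $\rho=1-\delta$. We assume no bound on $\lambda_{\max}(\Sigma)$ and no sparsity of $\Sigma$, $\Sigma^{-1}$ or $\beta^\star$.

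Since $(1-\rho)\beta^T\Sigma\beta\le\beta^T(\Sigma-D)\beta\le E(y_t^2)$, these conditions give

$$\beta^T\Sigma\beta\le C,\qquad\|\beta\|\le C,\qquad \#N\le Cs. \tag{3.1}$$

Let $\Gamma$ and $\hat\Gamma$ be the population and sample second moment matrices of $(y_t,w_t^T)^T$. For $v=(v_0,u^T)^T$, put $\|v\|_*^2=v_0^2+u^T\Sigma u$, and define

$$\Delta_n(m)=\sup\big\{|v^T(\hat\Gamma-\Gamma)v|:\ \|v\|_*\le1,\ u\text{ has at most }m\text{ nonzero entries}\big\}.$$

Serial dependence and moments enter only through the next condition.

**(C4)** $\sqrt s\,\Delta_n(2K)\to0$ in probability.

**Remark 2.** Suppose that $\max_{i,j}E|\sqrt n(\hat\Gamma_{ij}-\Gamma_{ij})|^{2q_1}=O(1)$ for some $q_1\ge1$, a condition of the type used by Huang (2017). Then $\Delta_n(m)=O_p(mp^{1/q_1}/\sqrt n)$.

Suppose instead that $(y_t,w_t)$ is a Gaussian process, and that the sum of the absolute autocorrelations of $v_0y_t+u^Tw_t$ is bounded uniformly in $v$ and $n$. Then $\Delta_n(m)=O_p(\sqrt{m\log p/n})$ whenever $m\log p=o(n)$. Both claims are verified in the Appendix. The measurement errors may be serially dependent in either case.

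**Theorem 1.** *There are constants $C_1,C_2,c_1$ with the following properties. Assume (C1)–(C3), and let*

$$K\ge C_1sM,\qquad M\ge\Phi\,(\log K)^{C_1\ell}. \tag{3.2}$$

*Then $N\subseteq\hat S$ on the event $\{\Delta_n(2K)\le c_1s^{-1/2}\}$. In particular, $P(N\subseteq\hat S)\to1$ under (C4). Moreover, (3.2) is satisfied by*

$$M=\lceil\Phi\,(\log s)^{C_2\ell}\rceil,\qquad K=\lceil C_1sM\rceil. \tag{3.3}$$

**Proof.** Assume $N\ne\emptyset$ and work on the stated event. Here and in the rest of the paper, let

$$\zeta=\frac{1-\rho_0}{8\log s},\qquad\bar\rho=\frac{\rho}{(1-\zeta)^2}.$$

For small $c_1$ and large $C_1$, we have $\Delta_n(2K)\le\zeta$ and $\#N\le K$. Hence every $U$ with $\#U\le2K$ satisfies

$$G_{UU}\succeq(1-\zeta)\Sigma_{UU}\succeq\tfrac\delta2I,\qquad \max_jG_{jj}\le2,\qquad g^T\Omega(U)g\le n^{-1}\sum_ty_t^2\le2. \tag{3.4}$$

By Lemma 2 in the Appendix, the series (2.1) converges at every step, and

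$$\sum_j\pi_j^{(m)}\le1. \tag{3.5}$$

*Step 1: an iteration at which all scores are small.* Let

$$\Psi_m=g^T\Omega(\hat J_m)g+\sum_i\pi_i^{(m)}\Omega_{ii}(\hat J_m).$$

By (3.4) and (3.5), $0\le\Psi_m\le4/\delta$. When $j$ is added to $J$, the block inverse formula shows that $g^T\Omega(J)g$ increases by $r_j(J)^2/\sigma^2$. For $i\in J$, the entry $\Omega_{ii}(J)$ increases by $a_{ji}(J)^2/\sigma^2$. Here $\sigma^2=G_{jj}-(G\Omega(J)G)_{jj}\in(0,2]$. The weights are nondecreasing, so

$$\Psi_{m+1}-\Psi_m\ge\tfrac12\max_{j\notin\hat J_m}Q_m(j).$$

Therefore some iteration $m$ satisfies

$$Q_m(j)\le\frac{8}{\delta K}\quad\text{for all }j\notin\hat J_m. \tag{3.6}$$

If $p\le K$, this holds vacuously with $m=p$. Fix such an $m$, and write

$$J=\hat J_m,\qquad\pi=\pi^{(m)},\qquad U=J\cup N,\qquad\nu=\frac{8\,\#N}{\delta K}.$$

*Step 2: extending the weights to $U$.* For $i\in J$, the vector $G\Omega(J)e_i$ agrees on $U$ with $e_i+\sum_{l\in N\setminus J}a_{li}(J)e_l$. Also, $r(J)$ vanishes on $J$. Multiplying these two vectors by $\Omega(U)$ gives

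$$\Omega(U)e_i=\Omega(J)e_i-\Omega(U)\sum_{l\in N\setminus J}a_{li}(J)e_l,\qquad \hat\beta(U)=\hat\beta(J)+\Omega(U)\sum_{l\in N\setminus J}r_l(J)e_l.$$

Since $\|\Omega(U)\|\le2/\delta$, it follows from (2.2) and (3.6) that, for every $j$,

$$\begin{aligned}
\hat\beta_j(U)^2+\sum_i\Omega_{ji}(U)^2\pi_i
&\le2\Big\{\hat\beta_j(J)^2+\sum_i\Omega_{ji}(J)^2\pi_i\Big\}+\frac8{\delta^2}\sum_{l\in N\setminus J}Q_m(l)\\
&\le\frac{2\pi_j}\alpha+\frac{8\nu}{\delta^2}.
\end{aligned}$$

Put $\pi'_j=\pi_j+\nu$. Using $\sum_i\Omega_{ji}(U)^2\le4/\delta^2$ and $12/\delta^2\le2/\alpha$, we obtain

$$\pi'_j\ge\frac\alpha2\Big\{\hat\beta_j(U)^2+\sum_{i\in N}\Omega_{ji}(U)^2\pi'_i\Big\},\qquad j\in N. \tag{3.7}$$

*Step 3: a sample version of (1.2).* Let $\varepsilon=g-(G-D)\beta=(g-\gamma)-(G-\Sigma)\beta$. If $u$ is supported on a set that contains $N$ and has at most $2K$ elements, then (3.1) gives

$$|u^T\varepsilon|=\big|(0,u^T)(\hat\Gamma-\Gamma)(1,-\beta^T)^T\big|\le C\Delta_n(2K)(u^T\Sigma u)^{1/2}. \tag{3.8}$$

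Let $D'$ be $D_{UU}$ with the entries outside $N$ replaced by zero. By (C2) and (3.4),

$$D'\preceq(1-\zeta)\bar\rho\,G_{UU},\qquad G_{UU}-D'\succeq\tfrac12(1-\rho_0)\Sigma_{UU}.$$

The vector $b=(G_{UU}-D')^{-1}g_U$ satisfies $(G_{UU}-D')(b-\beta_U)=\varepsilon_U$. Taking $u=b-\beta_U$ in (3.8) gives $\|b-\beta_U\|\le Cc_1s^{-1/2}$. For small $c_1$, therefore,

$$b=\hat\beta(U)_U+(G_{UU})^{-1}D'b,\qquad b_j^2\ge\frac1{4s}\quad(j\in N). \tag{3.9}$$

*Step 4: relevant variables have large weights.* By (3.4), (3.7) and (3.9), Lemma 3 in the Appendix applies and yields

$$\pi_j+\nu\ge\Phi^{-1}\Big(\frac{\alpha}{2\log s}\Big)^{C\ell},\qquad j\in N.$$

For large $C_1$, condition (3.2) makes the right side at least $2/M$, and it also gives $\nu\le1/M$. Thus every relevant variable has weight at least $1/M$ at iteration $m$, and hence at the last iteration. By (3.5), at most $M$ variables have such a weight. This proves $N\subseteq\hat S$.

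Finally, under (3.3) with $C_2\ge1$, Lemma 1(a) gives $\log K\le CC_2(\log s)^2$. Because $\log s\ge\log3>1$, a sufficiently large $C_2$ ensures $(\log K)^{C_1}\le(\log s)^{C_2}$ for all $s\ge3$. Then (3.2) holds. ∎

## 4 Optimal Screening Size and Model Selection Consistency

We first show that the size in Theorem 1 is necessary, even if the distribution of the data is known. The construction arranges blocks of variables in a tree. Within each block, the unknown pattern of error variances determines which child block is relevant.

**Theorem 2.** *There is a constant $C_3$ such that the following holds for $s\ge C_3$, $\rho\in(0,\rho_0]$ and $p\ge2s$. There is a finite family of models satisfying (C1)–(C3) and $\#N\le s$, in all of which the observations are i.i.d. with the same Gaussian law. For every $n$ and every possibly randomized procedure $\tilde S$ with $\#\tilde S\le M$, some model in the family has*

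$$P(N\subseteq\tilde S)\le\frac{M}{\min\{p/8,\ \Phi\,(\log s)^{-C_3\ell}\}}.$$

**Proof.** Put $\theta=1-\zeta$, $\underline\rho=\theta\rho/(1-\rho+\theta\rho)$, $\underline\tau=\tau(\underline\rho)$ and $\omega=\theta\rho/4$. Then $\theta\rho\le\underline\rho\le\rho$, so $\underline\tau\ge\tau$. Since $\cosh^2(\underline\tau/2)=1/\underline\rho$,

$$4\omega\sinh^2(\underline\tau/2)=1-\rho,\qquad\text{and hence}\qquad\omega\ge(1-\rho)e^{-\underline\tau}. \tag{4.1}$$

*Step 1: the tree.* Define

$$A_0=\tfrac12\sqrt{1-\rho_0},\qquad c_0=A_0(1-\rho_0)(1-e^{-2\tau(\rho_0)}),\qquad \mu_l=c_0^2se^{-2l\underline\tau},\qquad\epsilon=(1-\delta)\zeta.$$

Let $k$ be the largest integer with $\epsilon\mu_k\ge16$. For large $C_3$, we have $k\ge0$. For $0\le l\le k$, let $m_l$ be the power of two in $(\mu_l/2,\mu_l]$, and let $B_l=\lfloor\epsilon m_l\rfloor$. Then

$$8\le B_l<m_l,\qquad B_l\ge\epsilon m_l/2,\qquad\sum_{l\le k}m_l\le s/4.$$

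Take the rooted tree of depth $k$ in which each node at depth $l<k$ has $B_l$ children. It has $R_0=\prod_{l<k}B_l$ leaves. Keep the first $R=\min\{R_0,\lfloor p/(4m_k)\rfloor\}$ leaves in lexicographic order, together with their ancestors. Give each retained node at depth $l$ its own block of $m_l$ variables.

There are $\lceil R/\prod_{l\le i<k}B_i\rceil$ retained nodes at depth $l$, and $m_l/(B_lm_{l+1})\le1/4$. The blocks therefore use at most $s+2Rm_k\le p$ variables.

To count the variables in the leaves, note that $\epsilon\mu_l/16<1$ for $l>k$, and that at most $\ell$ indices $l\ge0$ have $se^{-2l\underline\tau}\ge1$. Thus

$$R_0m_k\ge\prod_{l\le k}\frac{\epsilon\mu_l}{16}\ge\Big(\frac{\epsilon c_0^2}{16}\Big)^{\ell}\Phi(s,\underline\rho).$$

By Lemma 1(b),

$$Rm_k\ge\min\{p/8,\ \Phi(\log s)^{-C_3\ell}\}. \tag{4.2}$$

*Step 2: the observed covariance.* For a node $v$, let $o_v$ be the unit vector that is constant and positive on its block and zero elsewhere. To the children $v'$ of $v$, assign distinct nonconstant rows $h_{v'}$ of the normalized Sylvester–Hadamard matrix on the block of $v$. Each such row is positive on half of that block and negative on the other half.

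The vectors $o_v$ and $h_v$ together form an orthonormal system. Hence so do the vectors $z_v=(h_v-o_v)/\sqrt2$, indexed by the non-root nodes. Set

$$\Pi=\sum_vz_vz_v^T,\qquad\Sigma=\delta\Big(I+\frac\theta\zeta\Pi\Big),\qquad\text{so that}\qquad\Sigma^{-1}=\delta^{-1}(I-\theta\Pi).$$

For a variable at depth $l$, we have $\Pi_{jj}\le(B_l+1)/(2m_l)\le\epsilon$. Therefore $\Sigma\succeq\delta I$ and $\Sigma_{jj}\le\delta(2-\delta)\le1$.

If $k\ge1$, put

$$A_l=A_0\frac{\sinh((k-l)\underline\tau)}{\sinh(k\underline\tau)}\quad(0\le l\le k),\qquad\phi=\sqrt2\{(1-\rho)A_0+\omega(A_0-A_1)\}.$$

If $k=0$, put $\phi=A_0$. In both cases $0<\phi\le\sqrt2A_0$. Let $\gamma=\delta\phi\,o_{\rm root}$, so that $\beta^\star=\phi\,o_{\rm root}$.

*Step 3: one model for each leaf.* If $k=0$, take $D=0$ and $\beta=\beta^\star$, which satisfies (C3).

Otherwise, fix a path $v_0,\dots,v_k$ from the root to a leaf. For $l<k$, let $u_l^\pm=(o_{v_l}\pm h_{v_{l+1}})/\sqrt2$. These are the normalized indicators of the two halves of the block of $v_l$. Let $\chi$ be the diagonal projection onto the union of the supports of $u_0^+,\dots,u_{k-1}^+$. Take $D=\delta\rho\chi$, which satisfies (C2).

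Put $u=\sum_{l<k}A_lu_l^+$, and define

$$\beta=\phi\,o_{v_0}+\rho(I-\theta\Pi)u. \tag{4.3}$$

We have $z_{v_{l+1}}^Tu=(A_l-A_{l+1})/2$, while $z_v^Tu=0$ for every node off the path. By (4.1),

$$\omega(A_{l-1}-2A_l+A_{l+1})=(1-\rho)A_l,\qquad1\le l<k.$$

Substituting these identities and the value of $\phi$ into (4.3) gives

$$\beta=\sum_{l<k}\Big[A_lu_l^++\{(1-\rho)A_l+2\omega(A_l-A_{l+1})\}u_l^-\Big]+\sqrt2\,\omega A_{k-1}o_{v_k}. \tag{4.4}$$

In particular $\chi\beta=u$. Thus (4.3) is exactly equation (1.2).

The sequence $A_l$ is decreasing, and $A_l\ge A_0(1-e^{-2\underline\tau})e^{-l\underline\tau}$ for $l<k$. By (4.1) and (4.4), every coefficient in the block of $v_l$, $0\le l\le k$, is at least

$$c_0e^{-l\underline\tau}m_l^{-1/2}\ge s^{-1/2}.$$

So $N$ is the union of the blocks along the path, $\#N\le s$, and (C3) holds.

*Step 4: the models cannot be distinguished.* Since $\Sigma-D\succeq\delta(1-\rho)I$,

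$$\beta^T(\Sigma-D)\beta=\gamma^T\beta\le\frac{\delta\phi^2}{1-\rho}\le\frac12.$$

Take $x_t\sim\mathcal N(0,\Sigma-D)$, $\eta_t\sim\mathcal N(0,D)$ and $\xi_t\sim\mathcal N(0,1-\gamma^T\beta)$, independently of each other and over time. Then $(y_t,w_t)$ is Gaussian with second moments $1$, $\gamma$ and $\Sigma$, whichever leaf is chosen.

The law of $\tilde S$ is consequently the same in all $R$ models. A set of at most $M$ variables contains at most $M/m_k$ leaf blocks. The average of $P(N\subseteq\tilde S)$ over the models is therefore at most $M/(Rm_k)$, and (4.2) completes the proof. ∎

In these models, both $\gamma$ and $\beta^\star$ vanish outside the root block. Neither marginal covariances nor the regression of $y_t$ on $w_t$ gives any sign of the other relevant variables.

By Lemma 1(a), $(\log s)^{C\ell}=\Phi^{O(\log\log s/\log s)}$, uniformly in $\rho\le\rho_0$. Theorems 1 and 2 thus show that, for $p\ge2\Phi$ and under (C4), the optimal screening size is $\Phi^{1+o(1)}$ as $s\to\infty$. They also locate the point at which the dimension can no longer be reduced below the sample size.

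**Corollary 1.** *Fix $\rho$. Suppose that $p/n\to\infty$, $\log p=n^{o(1)}$ and $(\log s)^2/\log n\to\vartheta\in(0,\infty)$. Put $\vartheta^\star=8\operatorname{artanh}\sqrt{1-\rho}$.*

*(i) Let $\vartheta<\vartheta^\star$. For Gaussian time series as in Remark 2 that satisfy (C1)–(C3), POGA+Trim with (3.3) keeps at most $n^{\vartheta/\vartheta^\star+o(1)}=o(n)$ variables, and $P(N\subseteq\hat S)\to1$.*

*(ii) Let $\vartheta>\vartheta^\star$. For every procedure that keeps at most $n$ variables, the infimum of $P(N\subseteq\tilde S)$ over this class tends to zero.*

**Proof.** Lemma 1(a) gives $\Phi=n^{\vartheta/\vartheta^\star+o(1)}$, and $s=n^{o(1)}$. In case (i), $sK\log p/n\to0$, so (C4) holds and Theorem 1 applies. In case (ii), apply Theorem 2 with $M=n$. ∎

We now turn to exact selection. Given numbers $\hat d_j$ for $j\in\hat S$, let $\hat D=\operatorname{diag}(\hat d_j:j\in\hat S)$, and define

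$$\tilde\beta=(G_{\hat S\hat S}-\hat D)^{-1}g_{\hat S},\qquad\hat N=\{j\in\hat S:|\tilde\beta_j|>1/(2\sqrt s)\}.$$

Corrected least squares after screening was studied by Kaul et al. (2016). The next theorem determines when no error variances are needed. For fixed $\rho$, it also determines how many must be measured in a single follow-up study.

**Theorem 3.** *For sufficiently small $c_1$ and sufficiently large $C_4$, the following hold.*

*(i) Assume (C1)–(C4) and (3.2). If $\max_{j\in\hat S}|\hat d_j-d_j|\le c_1s^{-1/2}$ with probability tending to one, then $P(\hat N=N)\to1$. In particular, $\hat D=0$ gives consistent model selection when $\rho\le c_1s^{-1/2}$.*

*(ii) If $\rho\ge C_4s^{-1/2}$, there are two models satisfying (C1)–(C3) with the same law of the observations and different sets $N$.*

*(iii) Fix $\rho$ and $a\in(0,1)$, and let $s\to\infty$ with $p\ge4\Phi$. Suppose that a procedure sees the data, chooses a set $V$ of at most $\Phi^{1-a}$ variables, is told $(d_j)_{j\in V}$, and then selects a model. Its worst-case probability of selecting $N$ is at most $1/8+o(1)$.*

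**Proof.** (i) Work on the event of Theorem 1 and the stated event for $\hat d_j$. Then $N\subseteq\hat S$, and for small $c_1$,

$$G_{\hat S\hat S}-\hat D\succeq\tfrac14(1-\rho_0)\Sigma_{\hat S\hat S},\qquad(G_{\hat S\hat S}-\hat D)(\tilde\beta-\beta_{\hat S})=\varepsilon_{\hat S}+(\hat D-D_{\hat S\hat S})\beta_{\hat S}.$$

By (3.1) and (3.8), $\|\tilde\beta-\beta_{\hat S}\|\le Cc_1s^{-1/2}<1/(2\sqrt s)$. Hence $\hat N=N$. The last claim follows from $d_j\le\rho$.

(ii) Let $\Sigma$ have unit diagonal, $\Sigma_{12}=\Sigma_{21}=1-\delta$, and no other nonzero entries. Let $\gamma=A_0\Sigma e_1$, with $A_0$ as in the proof of Theorem 2. If $D=0$, then $\beta=A_0e_1$. If $D=\delta\rho e_1e_1^T$, then (1.2) gives

$$\beta_1\ge A_0,\qquad|\beta_2|\ge\delta(1-\delta)\rho A_0,\qquad\beta_j=0\quad(j>2).$$

For large $C_4$, both vectors satisfy (C3). In both cases $\gamma^T\beta\le A_0^2/(1-\rho)\le1/4$. Step 4 of the proof of Theorem 2 now gives two models with the same observed law.

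(iii) Use the family in Theorem 2, with the leaf drawn uniformly at random. For large $s$ we have $k\ge1$. Also $R=R_0$, because $R_0m_k\le\prod_lm_l\le\Phi$.

The set $V$ is independent of the leaf, and there are $R_0/B_{k-1}\ge R_0m_k/s^2=\Phi^{1-o(1)}$ nodes at depth $k-1$. So $V$ meets the block of the leaf's parent with probability $o(1)$. When it does not, the reported variances are the same for all $B_{k-1}\ge8$ children of that parent. These children have different sets $N$, so the conditional probability of success is at most $1/8$. ∎

## 5 Examples

**Example 1 (strong correlation and fixed noise).** Let the true regressors have a common variance and a common correlation in $[0,1)$, as in the simulations of Huang (2017). Let the error variances be arbitrary but uniformly bounded. After rescaling, Remark 1 gives (C1) and (C2) with constants free of $p$.

If $s$ is bounded, then so are $K$ and $M$ in (3.3). Under the moment condition of Remark 2 and $n/p^{2/q_1}\to\infty$, POGA therefore finds all relevant variables in a bounded number of steps. The same holds for any standardized design whose true covariance has eigenvalues bounded away from zero.

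**Example 2 (vanishing noise).** Let $\rho=s^{-a}$ for fixed $a>0$. Since $\rho/4\le e^{-\tau}\le\rho$, the quantity $\ell$ is bounded. Up to a power of $\log s$, the optimal screening size is

$$s^{\mathcal E(a)},\qquad\mathcal E(a)=\sum_{k\ge0}(1-2ka)_+.$$

Thus $\mathcal E(a)$ equals $1$ for $a\ge1/2$, equals $2-2a$ on $[1/4,1/2]$, and equals $3-6a$ on $[1/6,1/4]$. A new phase begins at each point $a=1/(2k)$. In this polynomial regime, we do not claim that the sample size required by (C4) is optimal.

**Example 3 (correlated errors).** The assumption that the error covariance is diagonal cannot be dropped. Let $\Sigma=I$ and $\gamma=A_0e_1$. For $2\le j\le p$, take the error covariance $\frac\rho2(e_1+e_j)(e_1+e_j)^T\preceq\rho\Sigma$. Then

$$\beta=A_0e_1+\frac{\rho A_0}{2(1-\rho)}(e_1+e_j).$$

If $\rho A_0\ge2s^{-1/2}$, we obtain $p-1$ Gaussian models that satisfy (C3), have the same observed law, and have $N=\{1,j\}$. Sure screening then requires $(1-o(1))p$ variables.

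## Appendix

The proofs above use three lemmas, of which the third is the main one. Recall that $\zeta=(1-\rho_0)/(8\log s)$ and $\bar\rho=\rho/(1-\zeta)^2$. Put $L=\log s$ and $\rho_1=4\rho_0/(3+\rho_0)<1$.

**Lemma 1.** *(a) We have $\ell\le CL$ and*

$$\frac{\ell L}2=\frac L2+\frac{L^2}{4\tau}\le\log\Phi\le L+\frac{L^2}{4\tau}.$$

*(b) If $0<\rho'\le\rho_1$ and $|\log(\rho'/\rho)|\le1/L$, then*

$$L/\tau(\rho')\le C\ell,\qquad|\log\Phi(s,\rho')-\log\Phi|\le C\ell.$$

*This applies to $\rho'=\bar\rho$ and to every $\rho'\in[(1-\zeta)\rho,\rho]$.*

**Lemma 2.** *If (3.4) holds for all $U$ with $\#U\le K$, then the series (2.1) converges and (3.5) holds at every iteration.*

**Lemma 3.** *Let $U\supseteq N$ be a finite set. Let $G$ be a symmetric matrix indexed by $U$, with $G\succeq(\delta/2)I$ and $G_{jj}\le2$, and put $\Omega=G^{-1}$. Let $D=\operatorname{diag}(d_j)$ vanish outside $N$ and satisfy $0\preceq D\preceq(1-\zeta)\bar\rho G$. Suppose that $b,f\in\mathbb R^U$ satisfy*

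$$b=f+\Omega Db,\qquad f^TGf\le2,\qquad b_j^2\ge\frac1{4s}\quad(j\in N). \tag{A.1}$$

*If $0<\alpha'\le1$ and the positive numbers $\pi_j$ satisfy*

$$\pi_j\ge\alpha'\Big(f_j^2+\sum_{i\in N}\Omega_{ji}^2\pi_i\Big),\qquad j\in N, \tag{A.2}$$

*then $\pi_j\ge\Phi^{-1}(\alpha'/\log s)^{C\ell}$ for all $j\in N$.*

**Proof of Lemma 1.** We have $\log\Phi=\sum_{k\ge0}(L-2k\tau)_+$. The function $x\mapsto(L-2x\tau)_+$ is convex and nonincreasing on $[0,\infty)$, with integral $L^2/(4\tau)$. The trapezoidal rule gives the lower bound in (a), and monotonicity gives the upper bound. Also $\tau\ge\tau(\rho_0)>0$, so $\ell\le CL$.

For (b), the identity $\rho\cosh^2(\tau/2)=1$ gives $|d\tau/d\log\rho|=(1-\rho)^{-1/2}$. Hence $|\tau(\rho')-\tau|\le C/L$. Both values are at least $\tau(\rho_1)>0$, so their ratio is bounded, and $L/\tau(\rho')\le C\ell$.

The sums defining $\log\Phi(s,\rho')$ and $\log\Phi$ each have at most $C\ell$ nonzero terms, and their $k$th terms differ by at most $Ck/L$. The sums therefore differ by at most $C\ell^2/L\le C\ell$. The final assertion follows from $\bar\rho\le\rho_1$ and $-2\log(1-\zeta)\le4\zeta\le1/L$. ∎

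**Proof of Lemma 2.** Suppose that the path has been defined up to $\hat J_m$. Fix $u\in\mathbb R^p$, and let $v_l=\Omega(\hat J_l)u$ for $0\le l\le m$, so that $v_0=0$. For $l\le l'$, both $Gv_l$ and $Gv_{l'}$ agree with $u$ on $\hat J_l$. Hence the increments of $v_l$ over disjoint intervals are orthogonal in the inner product defined by $G$.

Write $v_I$ for the increment over a dyadic interval $I\subseteq(0,m]$. Each interval $(0,l]$ is a disjoint union of at most $\kappa$ dyadic intervals, and there are at most $\kappa$ dyadic lengths. By the Cauchy–Schwarz inequality, (3.4) and orthogonality,

$$\sum_j\max_{l\le m}v_{l,j}^2\le\kappa\sum_I\|v_I\|^2\le\frac{2\kappa}\delta\sum_Iv_I^TGv_I\le\frac{2\kappa^2}\delta\,u^T\Omega(\hat J_m)u.$$

Taking $u=e_i$ shows that every column sum of $H^{(m)}$ is at most $4\kappa^2/\delta^2=1/(2\alpha)$. Taking $u=g$ gives $\|F^{(m)}\|_1\le4\kappa^2/\delta$. Thus (2.1) converges, and $\|\pi^{(m)}\|_1\le2\alpha\|F^{(m)}\|_1\le\delta\le1$. ∎

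**Proof of Lemma 3.** We divide $N$ into layers according to weight, in such a way that only adjacent layers interact appreciably. We then show that the coefficients decay geometrically from layer to layer, which limits the number of layers.

Let $\bar\tau=\tau(\bar\rho)$ and $q=e^{-\bar\tau}$. Then $\bar\rho=1/\cosh^2(\bar\tau/2)\le4q$, so $d_j\le8q$ and $f^TDf\le8q$. The assumption on $D$ also gives $D^{1/2}\Omega D^{1/2}\preceq(1-\zeta)\bar\rho I$. Thus

$$(Dv)^T\Omega(Dv)\le(1-\zeta)\bar\rho\,v^TDv\quad\text{for all }v. \tag{A.3}$$

Define

$$\Lambda=\frac{400^2}{\alpha'\zeta^4},\qquad\lambda_{-1}=\infty,\qquad\lambda_k=\prod_{i=0}^k\frac1{\Lambda\max\{1,sq^{2i}\}}.$$

For $k\ge0$, let $N_k=\{j\in N:\lambda_k\le\pi_j<\lambda_{k-1}\}$ and $N_{\ge k}=\bigcup_{l\ge k}N_l$. The sets $N_k$ partition $N$. Write $b_{(k)}$ and $b_{(\ge k)}$ for $b$ with the entries outside $N_k$ and $N_{\ge k}$, respectively, set to zero. We shall prove that

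$$E_k:=\sum_{j\in N_{\ge k}}d_jb_j^2\le32\zeta^{-2}q^{2k+1},\qquad k\ge0. \tag{A.4}$$

*Step 1: distant layers have little effect.* For $j\in N_{\ge1}$, (A.1) and (A.2) give $f_j^2\le\lambda_0/\alpha'\le4b_j^2/(\alpha'\Lambda)$. Therefore

$$|f_j|\le\frac\zeta6|b_j|,\qquad j\in N_{\ge1}. \tag{A.5}$$

Now let $j\in N_{\ge l}$ and $0\le i\le l-2$, and suppose that (A.4) holds for the index $i$. By (A.2),

$$\sum_{h\in N_i}\Omega_{jh}^2\le\frac{\lambda_{l-1}}{\alpha'\lambda_i}\le\frac{\Lambda^{-(l-1-i)}}{\alpha'sq^{2i+2}}.$$

Also $\|Db_{(i)}\|^2\le8qE_i\le256\zeta^{-2}q^{2i+2}$. The Cauchy–Schwarz inequality and $1/s\le4b_j^2$ yield

$$|(\Omega Db_{(i)})_j|\le\frac{32}{\zeta\sqrt{\alpha'}}\Lambda^{-(l-1-i)/2}|b_j|.$$

Consequently, if (A.4) holds for all indices $i\le l-2$, then

$$\sum_{i\le l-2}|(\Omega Db_{(i)})_j|\le\frac{64}{\zeta\sqrt{\alpha'\Lambda}}|b_j|\le\frac\zeta6|b_j|,\qquad j\in N_{\ge l}. \tag{A.6}$$

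*Step 2: proof of (A.4).* Fix $k\ge0$, and assume (A.4) for all smaller indices. Put $v_l=b_{(l)}$ for $l<k$ and $v_k=b_{(\ge k)}$. For $0\le l,i\le k$, define

$$V_l=v_l^TDv_l,\qquad P_{li}=(Dv_l)^T\Omega(Dv_i),\qquad W=\sum_{l=0}^kq^{-2l}V_l.$$

Since $D$ vanishes outside $N$, we have $Db=\sum_iDv_i$. Multiplying the equation in (A.1) by $(Dv_l)^T$ gives

$$V_l=(Dv_l)^Tf+\sum_iP_{li}. \tag{A.7}$$

By the Cauchy–Schwarz inequality, (A.5) and (A.6),

$$|(Dv_0)^Tf|\le\sqrt{8qW},\qquad|(Dv_l)^Tf|\le\frac\zeta6V_l\quad(l\ge1),\qquad\sum_{i\le l-2}|P_{li}|\le\frac\zeta6V_l. \tag{A.8}$$

Multiply (A.7) by $q^{-2l}$, sum over $l$, and use the symmetry of $P$. This gives

$$W\le\sqrt{8qW}+\frac\zeta6W+\sum_{l,i}\cosh((l-i)\bar\tau)\,q^{-l-i}P_{li}. \tag{A.9}$$

We compare the kernel in (A.9) with

$$\psi(h)=\cosh^2(\bar\tau/2)-(-1)^h\sinh^2(\bar\tau/2),$$

which equals $1$ for even $h$ and $\cosh\bar\tau$ for odd $h$. It agrees with $\cosh(h\bar\tau)$ for $|h|\le1$. For $|h|\ge2$, we have $0\le\cosh(h\bar\tau)-\psi(h)\le q^{-|h|}$. By (A.8), replacing the kernel by $\psi$ changes the sum in (A.9) by at most

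$$2\sum_lq^{-2l}\sum_{i\le l-2}|P_{li}|\le\frac\zeta3W.$$

Let $v^\pm=\sum_l(\pm1)^lq^{-l}v_l$. The supports of the $v_l$ are disjoint and $D$ is diagonal, so $(v^+)^TDv^+=W$. By (A.3) and $\Omega\succeq0$,

$$\begin{aligned}
\sum_{l,i}\psi(l-i)q^{-l-i}P_{li}
&=\cosh^2(\bar\tau/2)(Dv^+)^T\Omega(Dv^+)-\sinh^2(\bar\tau/2)(Dv^-)^T\Omega(Dv^-)\\
&\le\cosh^2(\bar\tau/2)(1-\zeta)\bar\rho\,W=(1-\zeta)W.
\end{aligned}$$

Thus (A.9) gives $\zeta W/2\le\sqrt{8qW}$, that is, $W\le32q/\zeta^2$. Since $E_k=V_k\le q^{2k}W$, this proves (A.4).

*Step 3: there are few layers.* Let $j\in N_k$ with $k\ge1$. By (A.1),

$$b_j=f_j+\sum_{i\le k-2}(\Omega Db_{(i)})_j+(\Omega Db_{(\ge k-1)})_j.$$

By (A.5) and (A.6), the last term has absolute value at least $|b_j|/2$. The Cauchy–Schwarz inequality for $\Omega$, together with (A.3) and (A.4), now gives

$$\frac1{16s}\le(\Omega Db_{(\ge k-1)})_j^2\le\Omega_{jj}\,\bar\rho\,E_{k-1}\le\frac{256\,q^{2k}}{\delta\zeta^2}.$$

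Hence $2k\bar\tau\le\log\{4096s/(\delta\zeta^2)\}\le CL$, and Lemma 1(b) gives $k\le C\ell$. This bound is trivial for $k=0$. So every $j\in N$ lies in a layer $N_k$ with $k\le C\ell$, and

$$\pi_j\ge\lambda_k\ge\frac{\Lambda^{-(k+1)}}{\Phi(s,\bar\rho)}\ge\Phi^{-1}\Big(\frac{\alpha'}{\log s}\Big)^{C\ell}.$$

The last inequality uses Lemma 1(b), the definition of $\Lambda$, and $\log s\ge\log3>1$. ∎

**Proof of Remark 2.** In the first case, Markov's inequality and a union bound give $\max_{i,j}|\hat\Gamma_{ij}-\Gamma_{ij}|=O_p(p^{1/q_1}/\sqrt n)$. Every vector in the definition of $\Delta_n(m)$ has $\|v\|_1^2\le(m+1)/\delta$, and the claim follows.

In the Gaussian case, $\|v\|_*\le1$ implies $v^T\Gamma v\le2$. The covariance matrix of $(v_0y_t+u^Tw_t)_{t\le n}$ therefore has uniformly bounded eigenvalues. Thus $v^T\hat\Gamma v$ is an average of $n$ independent $\chi_1^2$ variables with bounded coefficients. Bernstein's inequality gives

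$$P\big(|v^T(\hat\Gamma-\Gamma)v|>x\big)\le2e^{-c'nx^2},\qquad0<x\le1,$$

where $c'$ depends only on the autocorrelation bound. There are at most $p^m$ supports of size $\min(m,p)$. For each, the unit sphere of $\|\cdot\|_*$ has a $1/4$-net with at most $9^{m+1}$ points, and the supremum is at most twice the maximum over the net. A union bound gives $\Delta_n(m)=O_p(\sqrt{m\log p/n})$. ∎
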